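\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\calH{\mathcal{H}}
\newcommand\T{{\mathsf{T}}}
\newcommand\ip[1]{\langle #1\rangle}
\newcommand\norm[1]{\lVert #1\rVert}

\title{Sharp dimension--precision trade-offs for attention-based\\ minimum and maximum computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose linear classifiers can read both the minimum and the maximum of $n$ integers from $\{1,\dots,M\}$ off the output of one attention head.
Hsu and Xu proved that if the value vectors lie in $\Z^d$ and have norm at most $L$, then $d\log(2L)\gtrsim\min\{\sqrt M,n\}$.
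We strengthen this to $d\gtrsim\min\{\sqrt K,n^2\}$, where $K=M/(1+\log_n L)$, and to $d\gtrsim n^2\log_n K$ when $K\ge n^4$ and $n$ exceeds a constant.
We also construct heads that match these bounds up to constant factors, for all $K\le n^4$ once $L\ge2$, and for all $K\le n^{O(1)}$ once $L\ge14n\ln(2M)$.
The lower bounds extend to low-degree polynomial classifiers and to small ReLU networks with unbounded weights, which addresses a question of Hsu and Xu about non-linear post-processing.
\end{abstract}

\section{Introduction}

An attention head summarizes its input by one weighted average of value vectors.
When several downstream predictors share that summary, they also share the attention weights, and the weights that suit one task may be poor for another.
Hsu and Xu~\cite{HX} isolated this conflict in a simple problem: recover both the smallest and the largest entry of a list in $[M]^n$ using linear classifiers.
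Two heads of dimension $O(\log M)$ are enough.
For one head whose value vectors lie in $2^{-p}\Z^d$ and have norm at most $\ell$, their main theorem states that
\begin{equation}\label{eq:HX}
d\,(1+p+\log_2\ell)\ \ge\ \min\Big\{\big\lfloor1+\sqrt{M-1}\big\rfloor,\ \Big\lfloor\frac{n-1}2\Big\rfloor\Big\}.
\end{equation}
They give no matching construction, and they leave open whether such a bound holds for non-linear classifiers without a smoothness assumption.

This article sharpens \eqref{eq:HX} and supplies matching constructions.
Put $L:=2^p\ell$ and $K:=M/(1+\log_nL)$.
We show that
\begin{equation}\label{eq:new}
d\ \gtrsim\ \min\{\sqrt K,\ n^2\}.
\end{equation}
So the input length enters quadratically, and precision reduces the required dimension only by the square root of the number of base-$n$ digits.
Both features are optimal.
The table compares some consequences of the two bounds, up to constant factors.
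\begin{center}
\begin{tabular}{lcc}
\hline
Lower bound on & from \eqref{eq:HX} & from \eqref{eq:new}\\
\hline
$d(1+p+\log_2\ell)$ & $\min\{\sqrt M,n\}$ & $\min\{\sqrt M,n^2\}$\\
$\max\{d,p,\log_2\ell\}$ & $\min\{M^{1/4},\sqrt n\}$ & $\min\{M^{1/3},n^2\}$\\
$\log L$, for fixed $d$ and large $M,n$ & $\min\{\sqrt M,n\}$ & $M\log n$\\
\hline
\end{tabular}
\end{center}

We also treat non-linear post-processing.
Inequality \eqref{eq:new} holds for polynomial classifiers of any fixed degree.
With $n$ replaced by a smaller power of $n$, it holds for degrees up to $(n-1)^{1/3}$, and for constant-depth ReLU networks whose width is a small power of $n$.
The classifiers' coefficients and the attention weights may be arbitrary.

\subsection{Related works}

The closest work is that of Hsu and Xu~\cite{HX}, whose model and problem we use unchanged.
Besides \eqref{eq:HX}, they show that for Lipschitz post-processing, the Lipschitz constant times the diameter of the value vectors must be of order at least $n$.
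That argument follows Yu et al.~\cite{Yu}, who separate head counts for approximation tasks under norm constraints.
The Lipschitz requirement can be met by parameters with $O(\log n)$ bits, whereas our bounds hold however large the classifiers' parameters are.

Other recent works count the heads needed for Boolean functions such as parity~\cite{Hsu,HX,RST,VDRS}.
Their obstructions are algebraic and hold in every dimension.
In our problem one head always suffices, and the question is how large it must be.

The exponent in $n^2$ is familiar from Alon's rank bound for perturbed identity matrices~\cite{Alon} and from deterministic sketching~\cite{NNW}.
A recent preprint~\cite{Tri} proves rank bounds for perturbed triangular matrices.
We have seen only part of it, and we claim no priority for rank bounds on a single triangular system, or for what such bounds give when substituted into the proof of \eqref{eq:HX}.
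That route does not give \eqref{eq:new}.
It produces one triangular system of length about $\sqrt M$, and such systems exist in dimension about $\sqrt M/(1+\log_nL)$: take the vectors $n^te_i$.

\subsection{Proof techniques}

The lower bound keeps the outline of~\cite{HX}.
Correctness forces approximately triangular constraints, the Erd\H{o}s--Szekeres theorem controls the attention weights, and integrality limits the growth of a volume.
We change each step.

First, we obtain the constraints without linearity.
If they failed, the difference of two class scores would change sign near every lattice point of a large simplex.
For polynomials, we exclude this by combining Markov's inequality with a comparison between the simplex and its lattice points, as Ehlich and Zeller~\cite{EZ} did in one variable.
A comparison on the simplex, with constants exponential in the degree, appears in~\cite{dKLP}.
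Ours averages over a one-parameter family of distributions, in the spirit of the polynomial method~\cite{AS}, and extrapolates in the parameter.
For ReLU networks, we fix the activation pattern one layer at a time by a random restriction.

Second, we measure volume by the determinant potential from the analysis of linear bandits~\cite{DHK,RV}.
Tensor powers, used as in~\cite{Alon}, give the extra factor $\log_nK$.

Third, we round the attention weights to powers of roughly $L$ and exploit the ties.
A strictly monotone subsequence of rounded weights has length $O(d)$, whatever the precision.
With suitable tie-breaking, only one of the two factors in the Erd\H{o}s--Szekeres bound depends on $L$.
This is where the square root of the precision comes from.

Our first construction arranges the tokens in a grid and records only row and column totals.
The attention weights are chosen so that these totals reveal both the first and the last occupied cell.
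The second construction uses uniform attention and nearly orthogonal vectors, as in the point-query sketches of~\cite{NNW}.

\section{Preliminaries}

We write $[M]:=\{1,\dots,M\}$, and $e_i$ is a coordinate vector.
The symbols $\lesssim,\gtrsim,\asymp$ hide positive absolute constants.

\paragraph{Attention.}
A \emph{head of dimension $d\ge1$} gives each token $x\in[M]$ a weight $\alpha_x=\exp(\ip{q,k_x})$, which can be any positive number, and a value vector $v_x\in\R^d$.
Its output on $(x_1,\dots,x_n)\in[M]^n$ is
\[
\bar v:=\frac1Z\sum_{j=1}^n\alpha_{x_j}v_{x_j},\qquad Z:=\sum_{j=1}^n\alpha_{x_j}.
\]
If every $v_x$ lies in $2^{-p}\Z^d$ and has Euclidean norm at most $\ell\ge2^{-p}$, the head has \emph{resolution} $L:=2^p\ell$.
Rescaling shows that $p$ and $\ell$ matter only through $L$.

\paragraph{Classifiers.}
A classifier has scores $g_1,\dots,g_M\colon\R^d\to\R$.
It returns the index of the unique largest score, and it fails on a tie.
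It is \emph{linear}, or \emph{of degree $D$}, if the scores are linear forms, or polynomials of degree at most $D$, respectively.
It is a \emph{ReLU classifier with $J$ hidden layers of width $w$} if
\[
(g_1,\dots,g_M)=A_{J+1}\circ\sigma\circ A_J\circ\dots\circ\sigma\circ A_1,
\]
where the $A_j$ are affine, $A_1,\dots,A_J$ have at most $w$ outputs each, and $\sigma$ takes coordinatewise positive parts.
A head \emph{supports min and max} with two classifiers if, applied to $\bar v$, they return the minimum and the maximum of every input in $[M]^n$.

\paragraph{Two classical results.}
Markov's inequality says that a univariate polynomial $Q$ of degree at most $D$ satisfies $\max_{[0,1]}|Q'|\le2D^2\max_{[0,1]}|Q|$.
The Erd\H{o}s--Szekeres theorem~\cite{ES} concerns a sequence in a totally ordered set.
If its non-decreasing subsequences have length at most $N_1$ and its strictly decreasing subsequences have length at most $N_2$, then it has length at most $N_1N_2$.

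\section{Main results}

\subsection{Lower bound}

\begin{theorem}\label{thm:lb}
Let $M,n\ge2$.
Suppose a head of dimension $d$ and resolution $L$ supports min and max, in one of the following settings.
\begin{itemize}
\item[(i)] Both classifiers have degree $D$, where $1\le D^3\le n-1$. Set $\kappa:=(n-1)/(40D^2)$.
\item[(ii)] Both are ReLU classifiers with $J$ hidden layers of width $w$. Set $\kappa:=(n-1)/(40(7w^2)^J)$.
\end{itemize}
Assume $\kappa\ge10$, and let $K_\kappa:=M/(1+\log_\kappa L)$. Then
\[
d\ \ge\
\begin{cases}
\frac1{32}\sqrt{K_\kappa}&\text{if }K_\kappa\le\kappa^4,\\[3pt]
\frac1{640}\,\kappa^2\log_\kappa K_\kappa&\text{if }K_\kappa\ge\kappa^4.
\end{cases}
\]
\end{theorem}

For $D=1$ and $n>400$, we have $\kappa\ge10$ and $n^{1/3}\le\kappa\le n$.
Hence $K/3\le K_\kappa\le K$, and \eqref{eq:new} follows.
For $n\le400$, inequality \eqref{eq:new} is implied by $d\ge1$.
Since $\log_nL\le\log_2L$, it implies \eqref{eq:HX} up to an absolute constant.
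Section~\ref{sec:lb} proves Theorem~\ref{thm:lb}.

\subsection{Matching constructions}

\begin{theorem}\label{thm:ub}
Let $M,n\ge2$ and $K:=M/(1+\log_nL)$.
There is a head of resolution $L$ that supports min and max with linear classifiers and has dimension
\begin{itemize}
\item[(a)] $d\le4\lceil\sqrt{5K}\rceil$, if $L\ge2$;
\item[(b)] $d\lesssim n^2\min\{(\log_nK)^2,\ \ln K\}$, if $L\ge14n\ln(2M)$ and $K\ge n$.
\end{itemize}
\end{theorem}

Section~\ref{sec:ub} proves Theorem~\ref{thm:ub}.
Together, the two theorems give the following.

\begin{corollary}\label{cor}
Let $d^\star$ be the least dimension of a head of resolution $L$ that supports min and max with linear classifiers.
\begin{itemize}
\item If $K\le n^4$ and $L\ge2$, then $d^\star\asymp1+\sqrt K$.
\item If $K=n^\gamma$ with $\gamma\ge4$, $n>400$, and $L\ge14n\ln(2M)$, then
$\gamma n^2\lesssim d^\star\lesssim\gamma n^2\min\{\gamma,\ln n\}$.
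\end{itemize}
\end{corollary}

The same estimates hold for classifiers of any fixed degree $D$ when $n>400D^3$, with constants depending on $D$.

\section{Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

\subsection{Homogeneous representation}

Define $a_x:=(2^pv_x,1)\in\Z^{d+1}$ and $u_x:=\alpha_xa_x$.
If token $x$ occurs $h_x$ times in the input, then
\[
\sum_xh_xu_x=(2^pZ\bar v,\ Z).
\]
We turn each score $g_x$ into a function $G_x(v,Z)$ on $\R^{d+1}$.
In setting (i), $G_x$ is the homogeneous polynomial $Z^Dg_x(2^{-p}v/Z)$.
In setting (ii), we run the network on $2^{-p}v$ with every bias multiplied by $Z$.
In both settings, $G_x(\sum_zh_zu_z)$ equals $g_x(\bar v)$ times a positive factor that does not depend on $x$.

Call a list of vectors $u_1,\dots,u_M$ \emph{$\kappa$-separated} if for each $x$ there are vectors $\lambda_x,\mu_x$ with
\[
\ip{\lambda_x,u_x}=\ip{\mu_x,u_x}=1,\qquad
|\ip{\lambda_x,u_z}|\le\frac1\kappa\ \ (z>x),\qquad
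|\ip{\mu_x,u_z}|\le\frac1\kappa\ \ (z<x).
\]
For linear classifiers, constraints of this form are derived in~\cite{HX}.
We now derive them in both of our settings.

\subsection{Constraints implied by correct classifiers}

Fix a finite set $I$, an element $y\in I$, and a vector $c\in\R^I$ with $\norm c_1\le\kappa$.
Let $m:=n-1$, and let $\calH_m$ be the set of non-negative integer vectors in $\R^I$ with coordinate sum $m$.
The next two lemmas show that a simple function $F$ cannot satisfy
\begin{equation}\label{eq:flip}
F(h+e_y)<0<F(h+c)\qquad\text{for all }h\in\calH_m.
\end{equation}
The first uses the following claim, proved in Appendix~\ref{app}.

\begin{claim}\label{claim:grid}
Let $F$ be a polynomial on $\R^I$ of degree at most $D$, where $1\le D^3\le m$.
Then $|F(m\pi)|\le e^2\max_{\calH_m}|F|$ for every probability vector $\pi$.
\end{claim}

\begin{lemma}\label{lem:poly}
In setting (i), no homogeneous polynomial $F$ of degree $D$ satisfies \eqref{eq:flip}.
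\end{lemma}

\begin{proof}
Suppose $F$ does.
Let $S:=\{h\ge0:\sum_zh_z\le m\}$, and write $\norm Q_S:=\max_S|Q|$.
Let $Q$ be any polynomial of degree at most $D$, and let $h,h'\in S$.
Markov's inequality on the segment from $h$ to $h'$ gives $|\ip{\nabla Q(h),h'-h}|\le2D^2\norm Q_S$.
Taking $h'=me_z$ and $h'=0$ and subtracting, we get
\[
\norm{\partial_zQ}_S\le\frac{4D^2}m\norm Q_S=\frac{\norm Q_S}{10\kappa}.
\]
Apply this repeatedly in the Taylor expansion of $F$.
For $h\in S$ and $\norm{c'}_1\le\kappa$,
\[
|F(h+c')-F(h)|\le\sum_{k\ge1}\frac{10^{-k}}{k!}\norm F_S\le\frac19\norm F_S.
\]
With $c'=e_y$ and $c'=c$, condition \eqref{eq:flip} now gives $|F(h)|\le\norm F_S/9$ on $\calH_m$.
By homogeneity, $\norm F_S$ is attained at a point with coordinate sum $m$.
So Claim~\ref{claim:grid} gives $\norm F_S\le(e^2/9)\norm F_S$.
Thus $F$ vanishes on $S$ and hence everywhere, contradicting \eqref{eq:flip}.
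\end{proof}

\begin{lemma}\label{lem:relu}
In setting (ii), let $F$ be computed by a ReLU network with $J$ hidden layers of width $w$, in which the output and every pre-activation are linear functions of the input and of the preceding layer.
Then $F$ does not satisfy \eqref{eq:flip}.
\end{lemma}

\begin{proof}
Let layer $j$ have $w_j$ units.
Treat the output as the only pre-activation of layer $J+1$, so $w_{J+1}=1$.
Put $\rho_0:=n-1$ and $\rho_j:=\rho_{j-1}/(7w_j^2)$.
Then $\rho_{J+1}\ge5\kappa\ge1$.

We choose integer points $h^0,\dots,h^{J+1}$ in the hyperplane $\sum_zh_z=n$, starting from $h^0:=ne_y$.
Let $B_j$ be the closed $\ell_1$-ball of radius $\rho_j$ about $h^j$ within this hyperplane.
We will ensure that $B_j\subseteq B_{j-1}$, and that no pre-activation of layer $j$ takes both a positive and a negative value on $B_j$.

Suppose this holds for the layers before $j$.
On $B_{j-1}$, each earlier ReLU acts as zero or as the identity, so the pre-activations of layer $j$ agree there with linear forms $\phi_1,\dots,\phi_{w_j}$.
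Let $\gamma_k:=\max_z|\phi_k(e_z-e_y)|$, attained at $z_k$.
Then $|\phi_k(\xi)|\le\gamma_k\norm\xi_1$ whenever $\xi$ has coordinate sum zero.
Set
\[
h^j:=h^{j-1}+\sum_{k=1}^{w_j}t_k(e_{z_k}-e_y),
\]
where the $t_k$ are independent and uniform on $\{0,\dots,\lfloor3w_j\rho_j\rfloor\}$.
The step has $\ell_1$-norm at most $6w_j^2\rho_j$, so $B_j\subseteq B_{j-1}$.
If $\gamma_k=0$, then $\phi_k$ is constant on $B_j$.
If $\gamma_k>0$, then given the other variables, at most $2\rho_j+1\le3\rho_j$ values of $t_k$ make $|\phi_k(h^j)|\le\gamma_k\rho_j$.
This event therefore has probability less than $1/w_j$.
Some choice avoids all these events, and then no $\phi_k$ changes sign on $B_j$.

Let $h:=h^{J+1}$.
Its coordinates other than $y$ are non-negative by construction, and $h_y\ge1$ because $h\in B_0$.
So $h-e_y\in\calH_m$, and \eqref{eq:flip} would give $F(h)<0<F(h+c-e_y)$.
Let $\delta$ be the coordinate sum of $c-e_y$, so $|\delta|\le\norm{c-e_y}_1\le2\kappa\le n/20$.
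The point $h':=\frac n{n+\delta}(h+c-e_y)$ has coordinate sum $n$, and
\[
\norm{h'-h}_1=\frac{\norm{n(c-e_y)-\delta h}_1}{n+\delta}\le5\kappa.
\]
Thus $h'\in B_{J+1}$, and $F(h')>0$ by positive homogeneity.
So $F$ takes both signs on $B_{J+1}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sep}
Under the hypotheses of Theorem~\ref{thm:lb}, the list $u_1,\dots,u_M$ is $\kappa$-separated.
\end{lemma}

\begin{proof}
The vector $\lambda_M$ exists because $u_M\ne0$.
Fix $x<M$, and let $y:=x+1$ and $I:=\{y,\dots,M\}$.
Suppose $u_x=\sum_{z\in I}c_zu_z$ with $\norm c_1\le\kappa$.
Using the scores of the minimum classifier, define
\[
F(h):=(G_x-G_y)\Big(\sum_{z\in I}h_zu_z\Big).
\]
Take any $n-1$ tokens from $I$, with histogram $h\in\calH_m$.
Appending $y$ gives an input with minimum $y$, so $F(h+e_y)<0$.
Appending $x$ gives an input with minimum $x$ and weighted sum $\sum_{z\in I}(h_z+c_z)u_z$, so $F(h+c)>0$.
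This contradicts Lemma~\ref{lem:poly} or Lemma~\ref{lem:relu}.

Hence $u_x$ lies outside the compact convex set $\{\sum_{z\in I}c_zu_z:\norm c_1\le\kappa\}$.
A separating hyperplane gives $\lambda$ with $\ip{\lambda,u_x}>\kappa\max_{z\in I}|\ip{\lambda,u_z}|$, and rescaling gives $\lambda_x$.
The same argument with the order reversed, using the maximum classifier, gives $\mu_x$.
\end{proof}

\subsection{A determinant bound for triangular configurations}

The next lemma plays the role of the volume argument in~\cite{HX}.
Its hypothesis bounds a sum of squares, which lets us profit when the off-diagonal terms decay.

\begin{lemma}\label{lem:det}
Let $b_1,\dots,b_N$ have norm at most $B$ and span a space of dimension $R$.
Suppose each $b_i$ is an integer vector multiplied by a scalar that is at least $1$.
Suppose also that there are vectors $\xi_i$ and a number $\Gamma\ge e^2$ with
\[
\ip{\xi_i,b_i}=1,\qquad\sum_{j<i}\ip{\xi_i,b_j}^2\le\frac1\Gamma\qquad(i\in[N]).
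\]
Then $N\le R(1+4\ln B/\ln\Gamma)$.
\end{lemma}

\begin{proof}
For $\delta>0$, let $\Sigma_i:=\delta\,\mathrm{Id}+\sum_{j\le i}b_jb_j^\T$.
By the rank-one determinant formula and Cauchy--Schwarz, every $\xi\ne0$ satisfies
\[
\frac{\det\Sigma_i}{\det\Sigma_{i-1}}=1+b_i^\T\Sigma_{i-1}^{-1}b_i\ge\frac{\ip{\xi,b_i}^2}{\xi^\T\Sigma_{i-1}\xi}.
\]
Let $b_i^\perp$ be the component of $b_i$ orthogonal to $b_1,\dots,b_{i-1}$.
It is non-zero for exactly $R$ indices.
For these, $\xi=b_i^\perp$ shows that the ratio is at least $\norm{b_i^\perp}^2/\delta$.
The product of these $R$ squared norms is the Gram determinant of the corresponding $b_i$.
It is at least $1$, since linearly independent integer vectors have a positive integer Gram determinant.
For the other $N-R$ indices, $\xi=\xi_i$ shows that the ratio is at least $(\delta\norm{\xi_i}^2+1/\Gamma)^{-1}$.

On the other hand, $\sum_ib_ib_i^\T$ has $R$ non-zero eigenvalues, whose sum is at most $NB^2$.
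By the AM--GM inequality, $\det\Sigma_N/\det\Sigma_0\le(1+NB^2/(R\delta))^R$.
Multiplying both estimates by $\delta^R$ and letting $\delta\to0$ gives
\[
\Gamma^{N-R}\le(NB^2/R)^R.
\]
Since $R\ln(N/R)\le N-R$, we obtain $(N-R)(\ln\Gamma-1)\le2R\ln B$.
Finally, $\ln\Gamma-1\ge\frac12\ln\Gamma$.
\end{proof}

\subsection{Monotone chains of rounded attention weights}

The following proposition is the core of the proof.

\begin{proposition}\label{prop}
Let $r,W$ be positive integers, and let $\kappa\ge4\sqrt r$.
Let $a_1,\dots,a_M$ be integer vectors of norm at most $e^W$ whose span has dimension at most $r$.
If the vectors $u_x=\alpha_xa_x$ are $\kappa$-separated for some $\alpha_1,\dots,\alpha_M>0$, then
\[
M\le20r^2\Big(1+\frac{6W}{\ln\kappa}\Big).
\]
\end{proposition}

Assume these hypotheses for the rest of this subsection.
The \emph{level} of token $x$ is $\tau_x:=\lfloor(\ln\alpha_x)/W\rfloor$.
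A \emph{chain} is a strictly increasing or strictly decreasing sequence of tokens $x_1,\dots,x_N$ with $\tau_{x_1}\ge\dots\ge\tau_{x_N}$.

\begin{lemma}\label{lem:chains}
The length $N$ of a chain satisfies
\begin{itemize}
\item[(a)] $N\le5r$, if its levels are distinct;
\item[(b)] $N\le r(1+6W/\ln\kappa)$, if it has at most $W$ tokens on each level;
\item[(c)] $N\le10rW$, always.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $t_1,\dots,t_N\in[0,T]$ are such that $\varphi_i:=t_i-W\tau_{x_i}$ grows by at least $\eta>0$ at each step.
Put $b_i:=e^{\varphi_i}u_{x_i}$.
This is $a_{x_i}$ multiplied by a scalar in $[1,e^{T+W}]$, so $\norm{b_i}\le e^{T+2W}$.
Put $\xi_i:=e^{-\varphi_i}\lambda_{x_i}$ if the tokens decrease, and $\xi_i:=e^{-\varphi_i}\mu_{x_i}$ if they increase.
Then $\ip{\xi_i,b_i}=1$, and $|\ip{\xi_i,b_j}|\le e^{-\eta(i-j)}/\kappa$ for $j<i$.
Summing the geometric series and applying Lemma~\ref{lem:det}, we get
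\begin{equation}\label{eq:chain}
N\le r\Big(1+\frac{4(T+2W)}{\ln\Gamma}\Big),\qquad\Gamma:=\kappa^2(e^{2\eta}-1),
\end{equation}
provided that $\Gamma\ge e^2$.
We make three choices.

(a) Take $t_i=0$, $T=0$, and $\eta=W$.
Then $\Gamma\ge e^{2W}$, and \eqref{eq:chain} gives $N\le5r$.

(b) Let $t_i\in\{0,\dots,W-1\}$ count the earlier members of the chain on the level of $x_i$.
Within a level, $\varphi_i$ grows by $1$.
When the level drops, it grows by at least $W-(W-1)=1$.
So we may take $T=W$ and $\eta=1$.
Then $\Gamma\ge\kappa^2\ge16$, and \eqref{eq:chain} gives the bound.

(c) Take $\eta=1/(4r)$, $t_i=\eta i$, and $T=N/(4r)$.
Then $\Gamma\ge2\eta\kappa^2\ge8$, and \eqref{eq:chain} gives $N\le r+4rW+N/2$.
Hence $N\le10rW$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
On each level, list the tokens in increasing order and cut the list into consecutive groups of size $W$, the last of which may be smaller.
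Let $\nu_x$ be the position of the group of $x$ within its level.
We apply the Erd\H{o}s--Szekeres theorem to the sequence of pairs $(\tau_x,-\nu_x)$, $x=1,\dots,M$, in the lexicographic order.

Along a non-decreasing subsequence, the levels do not decrease, and all tokens on one level belong to one group.
Read backwards, it is a chain to which Lemma~\ref{lem:chains}(b) applies.
So its length is at most $r(1+6W/\ln\kappa)$.

A strictly decreasing subsequence is a chain with at most one token from each group.
Say it visits $s$ levels, with $m_1,\dots,m_s$ tokens on them.
Keeping one token per level, we get $s\le5r$ from Lemma~\ref{lem:chains}(a).
Next, on each visited level, insert all tokens of that level that lie between its first and last selected tokens.
The result is still a chain, and it contains at least $m_i-2$ full groups on the $i$-th level.
By Lemma~\ref{lem:chains}(c), $W\sum_i(m_i-2)\le10rW$.
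So the subsequence has length $\sum_im_i\le10r+2s\le20r$.

The product of the two length bounds is at least $M$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $W:=\lceil\ln(2L)\rceil$, so that $\norm{a_x}\le e^W$.
Since $W\le2+\ln L$ and $\kappa\ge10$,
\[
1+\frac{6W}{\ln\kappa}\le7(1+\log_\kappa L).
\]
Fix an integer $k\ge1$.
The tensors $a_x^{\otimes k}$ are integer vectors of norm at most $e^{kW}$.
They are symmetric, so their span has dimension at most $r:=\binom{d+k}k$.
By Lemma~\ref{lem:sep}, the vectors $u_x^{\otimes k}=\alpha_x^ka_x^{\otimes k}$ are $\kappa^k$-separated, as witnessed by $\lambda_x^{\otimes k}$ and $\mu_x^{\otimes k}$.
Apply Proposition~\ref{prop} with $kW$ and $\kappa^k$ in place of $W$ and $\kappa$.
It shows that either $16r>\kappa^{2k}$ or $K_\kappa\le140r^2$.
In both cases,
\begin{equation}\label{eq:binom}
\binom{d+k}k\ge\frac1{16}\min\{\kappa^{2k},\sqrt{K_\kappa}\}.
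\end{equation}

If $K_\kappa\le\kappa^4$, take $k=1$ to get $2d\ge d+1\ge\sqrt{K_\kappa}/16$.

If $K_\kappa\ge\kappa^4$, take $k:=\lfloor\frac14\log_\kappa K_\kappa\rfloor\ge\frac18\log_\kappa K_\kappa$.
Then the minimum in \eqref{eq:binom} is $\kappa^{2k}$.
Since $\binom{d+k}k\le(e(d+k)/k)^k$, we conclude that
\[
d\ge k\Big(\frac{\kappa^2}{16e}-1\Big)\ge\frac{k\kappa^2}{80}\ge\frac{\kappa^2\log_\kappa K_\kappa}{640}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

Both constructions use integer value vectors and the base $b:=3n$.
They may produce more than $M$ tokens, in which case we discard the surplus tokens and their scores.

\subsection{From decision trees to linear classifiers}

It is convenient to decode in stages.
The next lemma allows this, using the folklore device of geometrically decreasing weights.

\begin{lemma}\label{lem:tree}
Let $Y\subset\R^d$ be a finite set on which some linear form is identically $1$.
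Consider a finite binary decision tree whose nodes test affine inequalities and whose leaves carry distinct labels.
Then some linear classifier agrees with the tree on $Y$.
\end{lemma}

\begin{proof}
Since $Y$ is finite, we can shift the thresholds so that no outcome on $Y$ changes and no test holds with equality on $Y$.
Using the given form, we can then write each test on $Y$ as the sign of a linear form.
If the path to a leaf tests $\psi_0,\psi_1,\dots$ and requires the signs $s_0,s_1,\dots$, give its label the score $\sum_k\delta^ks_k\psi_k$.
Suppose $v\in Y$ reaches this leaf, and the path to another leaf branches off at depth $k$.
At $v$, the first score minus the second is $2\delta^k|\psi_k(v)|+O(\delta^{k+1})$.
For small enough $\delta>0$, all of these finitely many differences are positive.
\end{proof}

\subsection{A grid construction}

\begin{lemma}\label{lem:grid}
For all positive integers $N$ and $P$, there is a head on $N^2P$ tokens, of dimension $4N$ and resolution $2b^{P-1}$, that supports min and max with linear classifiers.
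\end{lemma}

\begin{proof}
Identify the tokens with the triples $(i,j,t)\in[N]\times[N]\times\{0,\dots,P-1\}$ in lexicographic order.
Call $i$ the row, $j$ the column, and $(i,j)$ the cell.
With $A:=nb^P$, give this token the weight and value
\[
\alpha_{ij}:=A^{i-Nj},\qquad v_{(i,j,t)}:=(e_i,\ e_j,\ b^{P-1-t}e_i,\ b^te_j)\in\Z^{4N}.
\]
The weight drops by a factor of at least $A$ when we move to any cell of a later column, or to an earlier row of the same column.
Write the output as $\bar v=(R,C,R',C')$.
Thus $R_i$ and $C_j$ are the shares of attention received by row $i$ and column $j$, and $\sum_iR_i=1$.

Suppose the \emph{minimum} is $(i,j,t)$. We recover it in three stages.
\begin{enumerate}
\item The row $i$ is the least index with $R_i>0$.

\item The column $j$ is the greatest $k$ with $C_k+\dots+C_N\ge R_i$.
The inequality holds for $k\le j$, because every input token in row $i$ has column at least $j$.
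For $k>j$, the left side is at most $n\alpha_{ij}/(AZ)<\alpha_{ij}/Z\le R_i$.

\item Let $s:=P-1-t$.
The ratio $R'_i/R_i$ is a weighted average of $b^{P-1-t'}$ over the input tokens $(i,j',t')$ of row $i$.
No token in that row outweighs the minimum, so the ratio is at least $b^s/n$.
Tokens in cell $(i,j)$ contribute at most $b^s$ in total, and the others contribute at most $(n/A)b^{P-1}\le1$.
Hence $R'_i/R_i\in[b^s/n,2b^s]$.
These intervals are disjoint for different $s$, so comparing $R'_i$ with fixed multiples of $R_i$ determines $t$.
\end{enumerate}

Now suppose the \emph{maximum} is $(i,j,t)$.
\begin{enumerate}
\item The row $i$ is the greatest index with $R_i>0$.

\item The number $\hat C_k:=ZC_k/\alpha_{ik}$ is the sum of $A^{i'-i}$ over the input tokens $(i',k,t')$, all of which have $i'\le i$.
So $\hat C_k\ge1$ if cell $(i,k)$ is occupied, and $\hat C_k\le n/A<1/n$ otherwise.
Also $1\le\sum_k\hat C_k\le n$.
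Therefore cell $(i,k)$ is occupied exactly when
\[
nC_k/\alpha_{ik}\ \ge\ \sum_{k'}C_{k'}/\alpha_{ik'},
\]
and $j$ is the greatest such $k$.

\item The ratio $C'_j/C_j$ is a weighted average of $b^{t'}$ over the input tokens of column $j$, and $(i,j)$ is the heaviest occupied cell of that column.
As above, the ratio lies in $[b^t/n,2b^t]$, which determines $t$.
\end{enumerate}

Given the earlier stages, each stage scans a list of linear inequalities in $\bar v$ and stops at the first success.
Each procedure is therefore a decision tree with one leaf per token, and Lemma~\ref{lem:tree} applies.
\end{proof}

\subsection{A construction with uniform attention}

We use the following standard families of nearly orthogonal vectors~\cite{DeV,NNW}.
Appendix~\ref{app} recalls the proof.

\begin{claim}\label{claim:code}
For $n\ge2$ and $N\ge1$, there are $c_1,\dots,c_N\in\Z^m$ with a common squared norm $s$ such that $1\le s\le37n^2\ln(2N)$, $|\ip{c_y,c_{y'}}|\le s/(3n)$ for $y\ne y'$, and
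\[
m\le37n^2\min\{\ln(2N),\ \lceil\log_n(2N)\rceil^2\}.
\]
\end{claim}

\begin{lemma}\label{lem:uniform}
Let $N$ and $m$ be as in Claim~\ref{claim:code}, and let $P$ be a positive integer.
There is a head on $PN$ tokens, of dimension $2m+3$ and resolution $14n\sqrt{\ln(2N)}\,b^{P-1}$, that supports min and max with linear classifiers.
\end{lemma}

\begin{proof}
Identify the tokens with the pairs $(t,y)\in\{0,\dots,P-1\}\times[N]$ in lexicographic order.
Give every token weight $1$, and set
\[
v_{(t,y)}:=(1,\ b^t,\ b^tc_y,\ b^{P-1-t},\ b^{P-1-t}c_y).
\]
Its norm is at most $\sqrt{5s}\,b^{P-1}$, which is within the stated resolution.
Write $\bar v=(1,S,V,S',V')$.

If the maximum is $(t,y)$, then $S\in[b^t/n,b^t]$, and this determines $t$.
For $z\in[N]$, consider
\[
\frac n{sb^t}\ip{c_z,V}=\sum_{\text{input tokens }(t',y')}b^{t'-t}\,\frac{\ip{c_z,c_{y'}}}s.
\]
Each copy of $(t,z)$ contributes $1$.
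Every other token contributes at most $1/(3n)$ in absolute value, either because $t'<t$, or because $t'=t$ and $y'\ne z$.
So $y$ is the greatest $z$ for which the sum exceeds $1/2$.
The minimum is recovered symmetrically from $S'$ and $V'$.
Now apply Lemma~\ref{lem:tree}.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Note that $b\le n^3$.

(a) Let $P:=1+\lfloor\log_b(L/2)\rfloor$.
Then $2b^{P-1}\le L<2b^P\le n^{4P}$, so $1+\log_nL\le5P$.
Apply Lemma~\ref{lem:grid} with $N:=\lceil\sqrt{M/P}\rceil\le\lceil\sqrt{5K}\rceil$.

(b) Let $L_0:=14n\sqrt{\ln(2M)}$ and $P:=1+\lfloor\log_b(L/L_0)\rfloor$, so that $L_0b^{P-1}\le L$.
The hypothesis on $L$ says that $L_0^2\le14nL$.
Hence $L\le14n(L/L_0)^2\le14nb^{2P}\le n^{5+6P}$, and $1+\log_nL\le12P$.
Apply Lemma~\ref{lem:uniform} with $N:=\lceil M/P\rceil\le\min\{M,\lceil12K\rceil\}$.
Since $K\ge n$, we have $\ln(2N)\lesssim\ln K$ and $\lceil\log_n(2N)\rceil\lesssim\log_nK$.
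\end{proof}

\section{Discussion}

Corollary~\ref{cor} leaves two gaps.
When $K$ is super-polynomial in $n$, the bounds differ by a factor of up to $O(\log n)$.
This is the same gap as the one between Alon's bound and the constructions of nearly orthogonal vectors in~\cite{NNW}.
When $K>n^4$ and $L$ is very small, Theorem~\ref{thm:ub}(b) does not apply, and we do not know the optimal dimension.
In particular, the least value of the product in \eqref{eq:HX} is $\Theta(\sqrt M)$ for $M\le n^4$, but for larger polynomial $M$ we only place it between $\Omega(n^2)$ and $O(n^2\log n)$.

Some restriction on the classifiers is necessary.
With $d=1$, $v_x=x$, and algebraically independent attention weights, the output determines which tokens are present.
By interpolation, classifiers of high enough degree then succeed.
We do not know whether the dependence of Theorem~\ref{thm:lb} on $D$ and $w$ is optimal, and the theorem says nothing about networks of depth $\log_2n$ or more.

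\appendix

\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Claim~\ref{claim:grid}]
For $D=1$, the claim follows from convexity, so let $D\ge2$.
Let $F_{\max}:=\max_{\calH_m}|F|$.

For $s\ge0$, draw $m$ elements of $I$ from a P\'olya urn.
After $t$ draws, of which $j$ equal $z$, the next draw is $z$ with probability $(\pi_z+js)/(1+ts)$.
The probability of a sequence of draws depends only on its histogram $h\in\calH_m$, so the draws are exchangeable.

Write $t^{\underline k}:=t(t-1)\cdots(t-k+1)$.
Let $(k_z)_{z\in I}$ be non-negative integers with sum $k\le D$, and fix a word with $k_z$ copies of each $z$.
The product $\prod_zh_z^{\underline{k_z}}$ counts the ordered $k$-tuples of distinct draws that spell this word.
By exchangeability,
\begin{equation}\label{eq:urn}
\mathbb E_s\prod_zh_z^{\underline{k_z}}
=m^{\underline k}\ \frac{\prod_z\prod_{j=0}^{k_z-1}(\pi_z+js)}{\prod_{j=0}^{k-1}(1+js)}.
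\end{equation}
The right side is a rational function of $s$, and its value at $s=-1/m$ is $\prod_z(m\pi_z)^{\underline{k_z}}$.
It can be written with denominator $Q(s):=\prod_{j=1}^{D-1}(1+js)$ and a numerator of degree at most $D-1$.
The products on the left of \eqref{eq:urn} span the polynomials of degree at most $D$.
So there is a polynomial $U$ of degree at most $D-1$ such that
\[
\Big|\frac{U(s)}{Q(s)}\Big|=|\mathbb E_sF(h)|\le F_{\max}\quad(s\ge0),
\qquad\frac{U(-1/m)}{Q(-1/m)}=F(m\pi).
\]

Consider the function of a complex variable
\[
\Phi(\zeta):=\frac{U(-\zeta^2)}{\prod_{j=1}^{D-1}(1+\sqrt j\,\zeta)^2}.
\]
It has no pole in the closed right half-plane, and it has a finite limit at infinity.
For real $t$, we have $|\Phi(\mathrm it)|=|U(t^2)/Q(t^2)|\le F_{\max}$.
The maximum modulus principle gives $|\Phi(m^{-1/2})|\le F_{\max}$.
Since $\sqrt{j/m}\le1/D$ for $j<D$,
\[
|F(m\pi)|\le F_{\max}\prod_{j=1}^{D-1}\frac{1+\sqrt{j/m}}{1-\sqrt{j/m}}
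\le F_{\max}\Big(1+\frac2{D-1}\Big)^{D-1}\le e^2F_{\max}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:code}]
We give two families and use the one of smaller dimension.

First, take independent uniform vectors in $\{-1,1\}^m$, with $m=s=\lceil36n^2\ln(2N)\rceil$.
By Hoeffding's inequality, a given pair violates the inner product bound with probability at most $2e^{-m/(18n^2)}\le1/(2N^2)$.
So some outcome works for all pairs.

Second, let $k:=\lceil\log_n(2N)\rceil\le3\ln(2N)$, and choose a prime $s\in[3nk,6nk]$.
There are $s^k\ge N$ polynomials of degree less than $k$ over $\mathbb F_s$.
Take the indicator vectors of $N$ of their graphs in $\mathbb F_s^2$.
These have dimension $s^2\le36n^2k^2$ and squared norm $s\le18n\ln(2N)$.
Two distinct graphs share fewer than $k\le s/(3n)$ points.
\end{proof}

\end{document}
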